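\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\vct}[1]{\boldsymbol{#1}}

\title[Colombo's generalized Goursat problem]{A solution of Colombo's generalized Goursat problem}
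\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 35L35; Secondary 35L75, 35A10, 15A15}
\keywords{Goursat problem, strictly hyperbolic equation, difference-power matrix, binary form}

\begin{document}

\begin{abstract}
Let \(L\) be a strictly hyperbolic operator of order \(n\) near the origin
of \(\RR^2\), let \(\Gamma\) be the union of its \(n\) characteristics
through the origin, and consider the generalized Goursat problem
\[
 Lu=f,\qquad u=g\ \text{ on }\Gamma .
\]
Colombo's 1928 determinant conjecture, proved in 2026, shows that for even
\(n\) this problem has a unique formal solution. We prove that it has a
unique smooth solution, which is analytic when the data are analytic. The
result holds for variable coefficients and for fully nonlinear equations.
More generally, for data on any \(n\) pairwise transversal curves through a
point, we give a necessary and sufficient condition on the characteristic
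and tangent directions for all such problems to be uniquely solvable in
this sense. Classical solutions of Colombo's problem are unique for
\(n=2,4\), whereas for even \(n\ge6\) no finite order of differentiability
depending only on \(n\) ensures uniqueness. The proof turns the largest
term of Colombo's determinant into a polygon that is invariant under \(n\)
characteristic projections.
\end{abstract}

\maketitle
\tableofcontents

\section{Origin, earlier work, and main results}

\subsection{Origin and formulation of Colombo's problem}

At the 1928 International Congress, Colombo \cite{Colombo1928} considered
the equation
\begin{equation}\label{eq:colombo}
 \prod_{s=1}^n(\partial_1+\lambda_s\partial_2)\,u=0,
\end{equation}
with distinct real \(\lambda_s\) and with \(u\) prescribed on the \(n\)
characteristic lines \(x_2=\lambda_rx_1\). The Maclaurin coefficients of
degree \(d\) satisfy a linear system with matrix
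\([(\lambda_r-\lambda_s)^d]\), and he conjectured that this matrix is
nonsingular when \(n\) is even and \(d\ge n-1\). That conjecture is the
formal part of his problem. It does not decide whether the series
converge, whether smooth data admit a solution, or whether a solution is
determined by its Taylor series.

We study these questions in the following setting. Functions are real
germs at \(0\in\RR^2\) unless a domain is specified, and \emph{smooth}
means \(C^\infty\). Let \(n\ge2\), and let \(L\) be a linear differential
operator of order \(n\) with smooth coefficients. We assume that \(L\) is
strictly hyperbolic, so that its principal part at the origin is
\begin{equation}\label{eq:P}
 P=\partial_{v_1}\cdots\partial_{v_n}
\end{equation}
with pairwise independent \(v_1,\ldots,v_n\in\RR^2\). Let
\(\Gamma_1,\ldots,\Gamma_n\) be smooth curves through the origin whose
tangent vectors \(w_1,\ldots,w_n\) there are pairwise independent. The
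\emph{generalized Goursat problem} is
\begin{equation}\label{eq:goursat}
 Lu=f,\qquad u=g\ \text{ on }\Gamma=\Gamma_1\cup\dots\cup\Gamma_n,
\end{equation}
where \(f\) and \(g\) are smooth. We call the problem \emph{analytic} if
\(L\), \(f\), \(g\) and the curves are analytic.

We call \((\vct v,\vct w)\) the \emph{configuration} of the problem. With
\(\omega(x,y)=x_1y_2-x_2y_1\), put
\begin{equation}\label{eq:Ad}
 \Mat A_d=\bigl[\omega(v_s,w_r)^d\bigr]_{r,s=1}^n,
 \qquad
 W(\sigma)=\prod_{s=1}^n\bigl|\omega(v_s,w_{\sigma(s)})\bigr|
 \quad(\sigma\in S_n).
\end{equation}
The configuration is \emph{nonresonant} if \(\det\Mat A_d\ne0\) for every
integer \(d\ge n\). It has a \emph{dominant matching} if the weight \(W\)
attains its maximum at only one permutation. Neither property changes
when the vectors are reordered or rescaled, or when the coordinates are
changed linearly. For \(v_s=w_s=(1,\lambda_s)\), the matrix \(\Mat A_d\) is
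Colombo's.

\subsection{Existing methods and the present results}

For even exponents, Colombo's conjecture follows from work of
Dyn--Goodman--Micchelli \cite{DGM}. The odd exponents were settled by
Li--Tie--Wang--Liu \cite{LTWL}, using apolarity, and by Ma \cite{Ma}, using
a Pfaffian sign theorem. These papers concern the determinant and not the
differential equation.

The problem of order two goes back to Goursat \cite{Goursat}. Colombo
later returned to equations of order four \cite{Colombo1932,Colombo1935},
and Sj\"ostrand \cite{Sjostrand} treated arbitrary order for a
noncharacteristic arrangement of concurrent curves. We know these last
three works only through the account in \cite{Ma}, and some
noncharacteristic cases of Theorem~\ref{thm:criterion} may overlap with
Sj\"ostrand's results.

Li--Yu \cite{LiYu} and Kharibegashvili \cite{Khari} developed the theory of
hyperbolic systems in angular domains. We use a principle from that theory:
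if successive reflections of characteristics approach the vertex, then they
act as a contraction on high derivatives and on functions vanishing to high
order. In \eqref{eq:goursat} the curves cross in the interior of the
domain, and one must first find a system of reflections with this property.

The holomorphic Goursat problem was studied by Leray \cite{Leray}, Shapiro
\cite{Shapiro}, and Ebenfelt--Render \cite{ER}, among others. For the
elliptic operators of \cite{ER}, convergence depends on Diophantine
properties of the lines. We shall see that no such condition arises in the
hyperbolic case. We are not aware of an earlier existence or uniqueness
theorem for the characteristic problem of general even order.

\begin{theorem}[Colombo's Goursat problem]\label{thm:main}
Let \(\Gamma_1,\ldots,\Gamma_n\) be the characteristics of \(L\) through
the origin. If \(n\) is even, then for all smooth \(f\) and \(g\) the
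problem \eqref{eq:goursat} has exactly one smooth solution. This solution
is analytic when \(L\), \(f\) and \(g\) are analytic. If \(n\) is odd, the
problem with \(f=1\) and \(g=0\) has no smooth solution.
\end{theorem}

This is a case of a criterion that applies to all orders and all positions
of the curves.

\begin{theorem}[Solvability criterion]\label{thm:criterion}
For a configuration \((\vct v,\vct w)\), the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The configuration is nonresonant and has a dominant matching.
\item Every problem \eqref{eq:goursat} with this configuration has exactly
one smooth solution, and the solution is analytic when the problem is.
\item Every analytic problem \eqref{eq:goursat} with this configuration and
with \(L=P\) has an analytic solution.
\end{enumerate}
These conditions hold on an open set of configurations of full measure.
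They hold if \(n\) is even and \(\vct w=\vct v\). They also hold if \(n\)
is odd and the lines \(\RR v_s\) and \(\RR w_r\) strictly alternate around
the origin.
\end{theorem}

Write \(j^nu(x)=\bigl(x,(\partial^\alpha u(x))_{|\alpha|\le n}\bigr)\) for
the \(n\)-jet of \(u\).

\begin{theorem}[Fully nonlinear equations]\label{thm:nonlinear}
Let \(F\) be a smooth real function near \(j^ng(0)\) such that
\[
 F(j^ng(0))=0,\qquad
 \sum_{|\alpha|=n}\frac{\partial F}{\partial u_\alpha}(j^ng(0))\,
 \partial^\alpha=P .
\]
If \((\vct v,\vct w)\) is nonresonant and has a dominant matching, then
exactly one smooth germ \(u\) satisfies
\begin{equation}\label{eq:nonlinear}
 F(j^nu)=0,\qquad u=g\ \text{ on }\Gamma,\qquad j^nu(0)=j^ng(0).
\end{equation}
It is analytic when \(F\), \(g\) and the curves are analytic.
\end{theorem}

From order six onward, uniqueness in Theorem~\ref{thm:main} can fail for
classical solutions, even for Colombo's own equation.

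\begin{theorem}[Finite differentiability]\label{thm:finite}
Let \(n\) be even, and let the \(\Gamma_r\) be the characteristics of \(L\)
through the origin.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is \(k=k(L)\) such that the solution of \eqref{eq:goursat} is
unique among \(C^k\) germs. For \(n=2\) and \(n=4\) one may take \(k=n\).
\item If \(n\ge6\), then for every \(k\ge n\) there are distinct real
\(\lambda_1,\ldots,\lambda_n\) for which \eqref{eq:colombo} has a nonzero
\(C^k\) solution germ vanishing on all the lines \(x_2=\lambda_rx_1\).
\end{enumerate}
\end{theorem}

\subsection{Outline of the proof}

Section~\ref{sec:algebra} solves the formal problem and shows that every
permutation of maximal weight is a cyclic shift. In Colombo's case the
maximum is the shift by \(n/2\). In Section~\ref{sec:smooth}, a dominant
matching yields a curvilinear polygon around the origin. Inside this
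polygon each characteristic family can be followed to the curve matched
with it, and two different projections in succession move every point
toward the origin. This gives the linear theorem. A maximum principle on
the same polygon supplies the estimates for the Nash--Moser theorem.
Section~\ref{sec:analytic} uses the complex version of the polygon to prove
analyticity, and constructs a divergent formal solution when no matching is
dominant. Section~\ref{sec:completion} assembles the proofs, adds a global
result, and derives nonuniqueness from complex zeros of the distance-power
determinant.

\section{Binary forms, formal solutions, and maximal matchings}
\label{sec:algebra}

Let \(\cP_d\) be the space of real binary forms of degree \(d\). Put
\(Q_0=\prod_r\omega(w_r,\cdot)\in\cP_n\), and let \(Q\) be a product of
defining functions of the curves \(\Gamma_r\). The lowest Taylor term of
\(Q\) is a nonzero multiple of \(Q_0\). A smooth function is \emph{flat} if
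its Taylor series at the origin is zero.

\begin{example}[The two conditions]
Let \(P=\partial_1\partial_2\) and \(w_r=(1,\mu_r)\). Then
\(\det\Mat A_d=\pm(\mu_1^d-\mu_2^d)\), and both conditions reduce to the
classical requirement \(|\mu_1|\ne|\mu_2|\). They already differ for
\(n=3\). For
\[
 \vct v=\bigl((1,0),(1,1),(0,-1)\bigr),\qquad
 \vct w=\bigl((1,2),(1,3),(3,-1)\bigr),
\]
the six terms of the determinant are
\[
 \det\Mat A_d=12^d+(-12)^d+(-1)^d-9^d-(-8)^d-(-2)^d .
\]
This is positive for even \(d\ge2\) and negative for odd \(d\ge3\). The
configuration is nonresonant, but two permutations have the maximal weight
\(12\).
\end{example}

\subsection{Formal solutions}

\begin{lemma}[Homogeneous solutions]\label{lem:homogeneous}
For \(d\ge n-1\), the forms \(\omega(v_s,\cdot)^d\) are a basis of the
kernel of \(P\) on \(\cP_d\). For \(d\ge n\), the map \(h\mapsto P(Q_0h)\)
is a bijection of \(\cP_{d-n}\) if and only if \(\det\Mat A_d\ne0\).
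\end{lemma}

\begin{proof}
The \(n\) powers lie in the kernel, and they are independent by
Vandermonde's determinant. Each \(\partial_{v_s}\) has a one-dimensional
kernel on each \(\cP_k\), so the kernel of \(P\) has dimension at most
\(n\). The forms \(Q_0h\) are exactly those that vanish at all the \(w_r\).
Hence the map in the statement has a nonzero kernel exactly when
\(\Mat A_d\) does.
\end{proof}

\begin{lemma}[Taylor series]\label{lem:formal}
In \textup{(i)} and \textup{(ii)}, let the configuration be nonresonant.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(u\) is of class \(C^k\) with \(k\ge n\), if \(Lu=0\), and if
\(u=0\) on \(\Gamma\), then \(j^ku(0)=0\).
\item There is a smooth \(h\) such that \(L(g+Qh)-f\) is flat. In the
setting of Theorem~\ref{thm:nonlinear}, there is a smooth \(h\) with
\(h(0)=0\) such that \(F(j^n(g+Qh))\) is flat. For any given \(N\), a
Taylor polynomial of \(h\) makes these errors \(O(|x|^N)\).
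\item If \(d\ge n\) is the least exponent with \(\det\Mat A_d=0\), and
\(f\in\cP_{d-n}\) lies outside \(P(Q_0\cP_{d-n})\), then
\eqref{eq:goursat} with \(g=0\) has no smooth solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that \(u=0\) on \(\Gamma\) and that \(u\) has a lowest nonzero
Taylor term \(u_e\in\cP_e\). Then \(u_e\) vanishes at every \(w_r\).
Therefore \(e\ge n\), \(u_e\in Q_0\cP_{e-n}\), and
\(Lu=Pu_e+o(|x|^{e-n})\). Lemma~\ref{lem:homogeneous} now gives (i). In
(iii), the case \(e<d\) is excluded by the minimality of \(d\), and \(e=d\)
by the choice of \(f\). The cases where \(e>d\) or \(u\) is flat are
excluded by \(f\ne0\).

For (ii), add \(Qh_k\), with \(h_k\in\cP_k\), to an approximate solution.
This changes the error by a nonzero constant times \(P(Q_0h_k)\), plus
\(O(|x|^{k+1})\). That is true for \(k\ge0\) in the linear case and for
\(k\ge1\) in the nonlinear case, where the error already vanishes at the
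origin. So the Taylor terms of the error can be removed one at a time.
Borel's lemma gives a smooth \(h\) with Taylor series \(\sum h_k\).
\end{proof}

\subsection{Permutations of maximal weight}

In this subsection we take \(v_s\) and \(w_r\) to be unit vectors with
arguments
\[
 \alpha_1<\dots<\alpha_n<\alpha_1+\pi,\qquad
 \beta_1<\dots<\beta_n<\beta_1+\pi .
\]
Thus \(\omega(v_s,w_r)=\sin(\beta_r-\alpha_s)\). Extend both sequences by
\(\alpha_{i+n}=\alpha_i+\pi\) and \(\beta_{i+n}=\beta_i+\pi\). For
\(a<a'<b<b'<a+\pi\), Ptolemy's identity reads
\begin{equation}\label{eq:ptolemy}
 \sin(b-a)\sin(b'-a')-\sin(b'-a)\sin(b-a')=\sin(a'-a)\sin(b'-b)>0 .
\end{equation}
Let \(I\) be the interval of integers \(k\) such that
\(0<\beta_{i+k}-\alpha_i<\pi\) for all \(i\). For \(k\in I\), the cyclic
shift by \(k\) has weight
\[
 W_k=\prod_{i=1}^n\sin(\beta_{i+k}-\alpha_i).
\]

\begin{lemma}[Maximal matchings]\label{lem:matching}
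The permutations of maximal weight are the shifts by one element of \(I\),
or by two consecutive elements of \(I\). In the second case they differ by
an \(n\)-cycle, and their terms in \(\det\Mat A_d\) cancel whenever
\(d\equiv n\pmod2\).
\end{lemma}

\begin{proof}
Each row and each column of \(\Mat A_1\) has at most one zero, so the
maximal weight is positive. A permutation of positive weight lifts to a
bijection \(\sigma\) of \(\mathbb Z\) with \(\sigma(i+n)=\sigma(i)+n\) and
\(0<\beta_{\sigma(i)}-\alpha_i<\pi\). If \(i<j\) and
\(\sigma(i)>\sigma(j)\), then
\[
 \alpha_i<\alpha_j<\beta_{\sigma(j)}<\beta_{\sigma(i)}<\alpha_i+\pi .
\]
By \eqref{eq:ptolemy}, exchanging the two values increases the weight. A
maximal \(\sigma\) is therefore increasing, so it is a shift by some
\(k\in I\).

If \(k-1\) and \(k+1\) lie in \(I\), apply \eqref{eq:ptolemy} to
\(\alpha_i<\alpha_{i+1}<\beta_{i+k}<\beta_{i+k+1}\) and multiply over
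\(i\). This gives \(W_k^2>W_{k-1}W_{k+1}\), and the first assertion follows.
The shift by \(k\) contributes \((-1)^{k(n-1+d)}W_k^d\) to the determinant,
which proves the cancellation.
\end{proof}

We use Sylvester's rule of signs in the form proved by Reznick
\cite[Theorem~3.2]{Reznick}. Its application to these matrices is the idea
of \cite{LTWL}.

\begin{theorem}[Sylvester--Reznick]\label{thm:reznick}
Let \(\sum_{j=1}^rc_j(x_1\cos\theta_j+x_2\sin\theta_j)^d\) be a nonzero
real form, where \(r\ge2\), every \(c_j\ne0\), and
\(\theta_1<\dots<\theta_r<\theta_1+\pi\). The number of its real linear
factors, counted with multiplicity, is at most the number of sign changes
in \((c_1,\ldots,c_r,(-1)^dc_1)\).
\end{theorem}

\begin{proposition}[Two families of configurations]\label{prop:families}
Suppose that \(n\) is even and \(\beta_i=\alpha_i\) for all \(i\), or that
\(n\) is odd and \(\alpha_i<\beta_i<\alpha_{i+1}\) for all \(i\). Then the
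configuration is nonresonant and has a dominant matching.
\end{proposition}

\begin{proof}
In the even case, nonresonance is Colombo's conjecture
\cite[Theorem~1.1]{LTWL}, \cite[Theorem~1.1]{Ma}. Here
\(I=\{1,\ldots,n-1\}\) and \(W_k=W_{n-k}\). By Lemma~\ref{lem:matching},
the only maximum is at \(k=n/2\).

Let \(n=2\nu+1\), so that \(I=\{0,\ldots,n-1\}\). By \eqref{eq:ptolemy},
\[
 \frac{W_{k+1}}{W_k}
 =\prod_{i=1}^n\frac{\sin(\beta_{i+k}-\alpha_{i-1})}
                    {\sin(\beta_{i+k}-\alpha_i)}
\]
is strictly decreasing in each \(\beta_j\). For \(k=\nu\) it tends to \(1\)
as all \(\beta_j\downarrow\alpha_j\). For \(k=\nu-1\) it tends to \(1\) as
all \(\beta_j\uparrow\alpha_{j+1}\). Hence \(W_{\nu-1}<W_\nu\) and
\(W_{\nu+1}<W_\nu\). Since \((W_k)\) is log-concave, the shift by \(\nu\) is
dominant.

Suppose that \(\Mat A_d\vct c=0\) with \(d\ge n\) and a real
\(\vct c\ne0\). The function
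\(G(\theta)=\sum_sc_s\sin^d(\theta-\alpha_s)\) is nonzero by
Lemma~\ref{lem:homogeneous}, and it vanishes at every \(\beta_r\). In
particular, at least two \(c_s\) are nonzero. By
Theorem~\ref{thm:reznick}, the \(\beta_i\) are simple zeros, there are no
other zeros, and \((c_1,\ldots,c_n,(-1)^dc_1)\) strictly alternates in
sign. Thus \(d\) is odd, and the numbers \(G(\alpha_r)\) also strictly
alternate. Consequently
\[
 0\ne\sum_rc_rG(\alpha_r)=\sum_{r,s}c_rc_s\sin^d(\alpha_r-\alpha_s).
\]
The right side is zero by skew-symmetry, a contradiction.
\end{proof}

\subsection{Normalization}

Return to the vectors \(v_s\) of \eqref{eq:P}, and renumber the curves so
that the identity has maximal weight. Let \((\ell_s,m_s)\) be the basis of
linear forms dual to \((w_s,v_s)\). Thus
\[
 x=\ell_s(x)w_s+m_s(x)v_s .
\]
The next lemma is a standard diagonal scaling; compare Fiedler--Pt\'ak
\cite{FP}.

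\begin{lemma}[Scaling]\label{lem:scaling}
After multiplying the \(w_r\) by positive numbers, there is \(0<q_0<1\) such
that
\[
 |\ell_s(w_r)|\le q_0\qquad(r\ne s),
\]
with one exception: if a second permutation \(\sigma\) has maximal weight,
then \(|\ell_s(w_{\sigma(s)})|=1\) for every \(s\).
\end{lemma}

\begin{proof}
The product of \(|\ell_s(w_r)|\) over the edges \(s\to r\) of a simple cycle
\(\tau\) equals \(W(\tau)/W(\mathrm{id})\). This is less than \(1\) unless
\(\tau\) is the \(n\)-cycle \(\sigma\). For \(r\ne s\), put
\(b_{sr}=|\ell_s(w_r)|\) on the edges of \(\sigma\), if it exists, and
\(b_{sr}=|\ell_s(w_r)|/q_0\) otherwise. If \(q_0\) is close to \(1\), every
cycle product of the \(b_{sr}\) is at most \(1\).

Let \(t_s\ge1\) be the largest product along a path starting at \(s\), the
empty path included. Then \(b_{sr}t_r\le t_s\). Replacing each \(w_r\) by
\(t_rw_r\) multiplies \(b_{sr}\) by \(t_r/t_s\), so all \(b_{sr}\) become at
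most \(1\). Along \(\sigma\) their product remains \(1\), so each of those
equals \(1\).
\end{proof}

We keep this normalization from now on.

\section{Smooth solutions: the invariant polygon}\label{sec:smooth}

In this section the configuration is nonresonant and has a dominant
matching. Parametrize \(\Gamma_s\) and choose its defining function by
\[
 \gamma_s(t)=tw_s+\psi_s(t)v_s,\qquad
 \phi_s=m_s-\psi_s\circ\ell_s,\qquad \psi_s(t)=O(t^2).
\]
Then \(\partial_{v_s}\phi_s=1\). We take \(Q=\phi_1\cdots\phi_n\).

\subsection{The polygon and its projections}

We write \(\rho'(x;y)\) for the one-sided derivative of \(\rho\) at \(x\) in
the direction \(y\).

\begin{lemma}[A gauge decreasing along all projections]\label{lem:gauge}
Let \(\KK=\RR\), or let \(\KK=\CC\) and the curves be analytic. There are a
norm \(\rho_0\) on \(\KK^2\), a local \(C^1\) diffeomorphism \(H\) fixing
\(0\), and \(c>0\) such that \(\rho=\rho_0\circ H\) satisfies, near the
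origin,
\begin{align}
 &\rho(\gamma_s(t))=|t|,\qquad
 \rho(\theta x)\le\theta^{1/2}\rho(x)\quad(0\le\theta\le1),
 \label{eq:radial}\\
 &\rho'\bigl(x;-\phi_s(x)V\bigr)\le-c|\phi_s(x)|
 \qquad\text{whenever }|V-v_s|\le c. \label{eq:descent}
\end{align}
If the curves are lines, then \(H\) is the identity and these statements
hold on all of \(\KK^2\).
\end{lemma}

\begin{proof}
Choose \(\kappa>0\) with \(q_0+\kappa|m_s(w_r)|\le1\) for all \(r,s\), and
put
\[
 \rho_0=\max_s\bigl(|\ell_s|+\kappa|m_s|\bigr).
\]
Lemma~\ref{lem:scaling} gives \(\rho_0(w_s)=1\). Hence
\[
 \rho_0\bigl(y-m_s(y)v_s\bigr)=|\ell_s(y)|\le\rho_0(y)-\kappa|m_s(y)|,
\]
and convexity gives
\begin{equation}\label{eq:descent0}
 \rho_0'\bigl(y;-m_s(y)v_s\bigr)\le-\kappa|m_s(y)|.
\end{equation}

Choose smooth functions \(\chi_s\) on the projective line over \(\KK\), with
disjoint supports and with \(\chi_s=1\) near \([w_s]\). Put \(H(0)=0\) and
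\[
 H(x)=x-\sum_s\chi_s([x])\,\psi_s(\ell_s(x))\,v_s .
\]
Then \(H\) is \(C^1\), \(DH(x)=\mathrm{Id}+O(|x|)\), and
\(H(\gamma_s(t))=tw_s\) for small \(t\). Where \(\chi_s=1\), we have
\(m_s\circ H=\phi_s\). Elsewhere \(|m_s(x)|\) is comparable to \(|x|\), and
both functions equal \(m_s(x)+O(|x|^2)\). Thus
\(m_s(H(x))=(1+O(|x|))\phi_s(x)\) everywhere. It follows that
\[
 DH(x)\bigl(\phi_s(x)V\bigr)
 =m_s(H(x))v_s+O\bigl((|x|+|V-v_s|)\,|\phi_s(x)|\bigr).
\]
The directional derivative of a norm is Lipschitz in the direction,
uniformly in the base point. So \eqref{eq:descent0} implies
\eqref{eq:descent} for small \(c\) and \(|x|\). In the same way,
\(DH(x)x=H(x)+O(|x|^2)\) gives \(\rho'(x;-x)\le-\rho(x)/2\). This integrates
to the inequality in \eqref{eq:radial}.
\end{proof}

Take \(\KK=\RR\), and let \(K=K_\eps=\{\rho\le\eps\}\) with \(\eps\) small.
This set is star-shaped by \eqref{eq:radial}. It is the image of a convex
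polygon under a \(C^1\) diffeomorphism, so it has Lipschitz boundary. Write
\(\|\cdot\|_k\) for the norm of \(C^k(K)\). Stein's extension operator
\cite[Chapter~VI, Theorem~5]{Stein} is bounded in all these norms. Hence
they satisfy the usual interpolation inequalities, and \(C^\infty(K)\) is a
tame Fr\'echet space in the sense of \cite{Hamilton}, being a tame direct
summand of the smooth functions on a torus.

Fix a small \(\eta>0\). Call an operator of order \(n\) with coefficients in
\(C^\infty(K)\) \emph{admissible} if its coefficients of order \(n\) differ
from those of \(P\) by less than \(\eta\) throughout \(K\). The operator in
\eqref{eq:goursat} is admissible once \(\eps\) is small.

The principal part of an admissible \(L\) can be written as
\(u\mapsto a\,D^nu(V_1,\ldots,V_n)\). Here \(D^du\) denotes the symmetric
\(d\)-linear derivative, the function \(a\) is close to \(1\), and the
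smooth vector field \(V_s\) is close to \(v_s\) and normalized by
\(V_s\phi_s=1\). Since the roots of the symbol are simple, \(a\) and
\(V_s\) are smooth functions of \(x\) and of the coefficients. Define linear
forms \(\ell_s^x\) by \(\ell_s^x(V_s(x))=0\) and \(\ell_s^x(w_s)=1\).

Fix \(q_1\in(q_0,1)\). For small \(\eta\) and \(\eps\), we have
\(|V_s-v_s|<c\), and at \(x=\gamma_s(t)\in K\),
\begin{equation}\label{eq:dominance}
 |\ell_s^x(\gamma_s')|\ge\tfrac12,\qquad
 |\ell_r^x(\gamma_s')|\le q_1|\ell_s^x(\gamma_s')|\quad(r\ne s).
\end{equation}
We may also assume that \((\vct V(0),\vct w)\) is nonresonant for every
admissible operator. Indeed, \([\ell_s^0(w_r)^d]\) is strictly diagonally
dominant once \((n-1)q_1^d<1\), and the finitely many other determinants
vary continuously.

For \(x\in K\), let \(X_s(\theta,x)\) solve
\(\partial_\theta X_s=-\phi_s(x)V_s(X_s)\) with \(X_s(0,x)=x\), after
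extending \(V_s\) slightly beyond \(K\). Then
\(\phi_s(X_s)=(1-\theta)\phi_s(x)\), and \eqref{eq:descent} gives
\begin{equation}\label{eq:flow}
 \rho(X_s(\theta,x))\le\rho(x)-c\,\theta|\phi_s(x)|
 \qquad(0\le\theta\le1).
\end{equation}
So the trajectory stays in \(K\), and \(\pi_s=X_s(1,\cdot)\) is a smooth
projection of \(K\) onto \(\Gamma_s\cap K\). For \(r\ne s\), the functions
\(|\phi_s|\) and \(\rho\) are comparable on \(\Gamma_r\). Hence there is
\(0<q<1\) with
\begin{equation}\label{eq:contraction}
 \rho(\pi_sx)\le q\,\rho(x)\qquad(x\in\Gamma_r\cap K,\ r\ne s).
\end{equation}
Finally, the operator
\begin{equation}\label{eq:J}
 J_sy(x)=\phi_s(x)\int_0^1y(X_s(\theta,x))\,d\theta
\end{equation}
integrates along \(V_s\) starting from \(\Gamma_s\). It satisfies
\(V_sJ_sy=y\) and \(J_sV_sy=y-y\circ\pi_s\).

\subsection{The linear problem}

\begin{proposition}[Existence and uniqueness]\label{prop:linear}
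Let \(L\) be admissible and let \(f,g\in C^\infty(K)\). Then
\eqref{eq:goursat} has exactly one solution in \(C^\infty(K)\). There is
also an integer \(k\) such that every \(C^k\) germ with \(Lu=0\) and
\(u|_\Gamma=0\) is zero.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:formal}(ii), we may assume that \(g=0\) and that \(f\) is
flat. We look for a flat solution.

\emph{Step 1: reduction to a system.}
Let \(U\) be a flat field of symmetric \((n-1)\)-linear forms, with
components \(U_\alpha\) for \(|\alpha|=n-1\). For \(|\beta|\le n-2\), put
\(e=n-1-|\beta|\) and
\[
 I_\beta U(x)=\sum_{|\alpha|=e}\frac{e\,x^\alpha}{\alpha!}
 \int_0^1(1-t)^{e-1}U_{\alpha+\beta}(tx)\,dt .
\]
If \(U=D^{n-1}u\) with \(u\) flat, then \(I_\beta U=\partial^\beta u\) by
Taylor's formula. Let \(L'U\) be the lower-order part of \(Lu\), written in
terms of \(U\) and the \(I_\beta U\). Then \(Lu=f\) implies
\begin{equation}\label{eq:system}
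 a\,(\partial_{V_s}U)(V_1,\ldots,\widehat{V_s},\ldots,V_n)+L'U=f
 \qquad(1\le s\le n),
\end{equation}
where the hat marks an omitted argument.

Conversely, let \(U\) be a flat solution of \eqref{eq:system}. The
\(n\)-linear forms \(T\) that are symmetric in their last \(n-1\) arguments
form a space of dimension \(2n\). On this space the \(n\) functionals
\[
 T\longmapsto T(V_s;V_1,\ldots,\widehat{V_s},\ldots,V_n)
\]
are independent, as one sees by testing them on
\(d\phi_r\otimes(\ell_r^x)^{\otimes(n-1)}\). They therefore agree on a
subspace of dimension \(n+1\). This subspace contains the fully symmetric
forms, which also have dimension \(n+1\), so the two coincide. Thus
\eqref{eq:system} forces \(DU\) to be fully symmetric. By the Poincar\'e
lemma on the star-shaped set \(K\), we have \(U=D^{n-1}u\) for a flat
\(u\), and then \(Lu=f\).

A flat \(u\) vanishes on \(\Gamma_s\cap K=\gamma_s([-\eps,\eps])\) if and
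only if \((u\circ\gamma_s)^{(n-1)}=0\). Write
\[
 U=\sum_rR_r\,(\ell_r^x)^{\otimes(n-1)},\qquad R=(R_1,\ldots,R_n),
\]
as Lemma~\ref{lem:homogeneous} permits. The problem becomes
\[
 V_sR_s=f_s+\Lambda_sR\ \text{ in }K,\qquad
 R_s=\sum_{r\ne s}b_{sr}R_r+M_sR\ \text{ on }\Gamma_s .
\]
Here \(f_s\) is a smooth multiple of \(f\), and
\(b_{sr}=-\bigl(\ell_r^x(\gamma_s')/\ell_s^x(\gamma_s')\bigr)^{n-1}\). The
term \(\Lambda_sR\) is a linear combination of the \(R_r\) and the
\(I_\beta U\) with smooth coefficients, while \(M_sR\) is such a combination
of the \(I_\beta U\) alone. The equivalent integral equation is
\begin{equation}\label{eq:integral}
 R=(\cB+\cC)R+(J_sf_s)_s,
\end{equation}
where
\[
 (\cB R)_s=\Bigl(\sum_{r\ne s}b_{sr}R_r\Bigr)\circ\pi_s,\qquad
 (\cC R)_s=J_s\Lambda_sR+(M_sR)\circ\pi_s .
\]
All these operators preserve flatness.

\emph{Step 2: solution of the system.}
For flat \(y\) and \(N\ge1\), put \(|y|_{k,N}=\sup_K\rho^{-N}|D^ky|\). In
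this step the constants \(C_k\) do not depend on \(N\). By
\eqref{eq:radial},
\[
 \int_0^1\rho(tx)^N\,dt\le\frac2N\rho(x)^N .
\]
Radial integration therefore gives \(|y|_{j,N}\le C_kN^{-1}|y|_{k,N}\) for
\(j<k\). The same inequality shows that each \(I_\beta\) has norm at most
\(C_k/N\). Multiplication by a fixed smooth function has norm at most
\(C_k\). So does composition with \(\pi_s\), because
\(\rho\circ\pi_s\le\rho\). Differentiating \eqref{eq:J} gives
\begin{equation}\label{eq:DJ}
 |D^kJ_sy|\le C_k|\phi_s|\int_0^1|D^ky|(X_s)\,d\theta
 +C_k\sum_{j<k}\int_0^1|D^jy|(X_s)\,d\theta .
\end{equation}
By \eqref{eq:flow},
\(|\phi_s|\int_0^1\rho(X_s)^N\,d\theta\le\rho^{N+1}/(c(N+1))\). Thus \(J_s\)
has norm at most \(C_k/N\).

Each term of \(\cB^2R\) is a smooth multiple of some
\(R_i\circ\pi_r\circ\pi_s\) with \(r\ne s\), and
\(\rho\circ\pi_r\circ\pi_s\le q\rho\) by \eqref{eq:contraction}. In the norm
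\(|\cdot|_{k,N}\) we have therefore shown that
\[
 \|\cB\|\le C_k,\qquad\|\cB^2\|\le C_kq^N,\qquad\|\cC\|\le C_k/N .
\]
For every \(k\) there is then an integer \(N_k\) such that
\(\|(\cB+\cC)^2\|\le\frac12\) for \(N\ge N_k\). A flat function has finite
norm for all \(k\) and \(N\). Hence the Neumann series for
\eqref{eq:integral} converges in every \(C^k(K)\), and its sum is a flat
solution.

\emph{Step 3: uniqueness.}
Let \(u\) be a germ of class \(C^{N_0+n}\) with \(Lu=0\) and
\(u|_\Gamma=0\). It is defined on some \(K_{\eps'}\) with \(\eps'\le\eps\).
By Lemma~\ref{lem:formal}(i), the corresponding \(R\) is \(O(\rho^{N_0})\),
and it satisfies \(R=(\cB+\cC)R\). The bounds of Step~2 with \(k=0\) apply
to continuous functions, and they hold on \(K_{\eps'}\) with the same
constants. Hence \(R=0\), and \(u=0\) on \(K_{\eps'}\). Taking
\(\eps'=\eps\) gives uniqueness in \(C^\infty(K)\).
\end{proof}

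\subsection{A maximum principle}

Let \(\|L\|_k\) be the largest \(C^k(K)\) norm of a coefficient of \(L\).

\begin{proposition}[Tame estimate]\label{prop:tame}
Let \(L^*\) be admissible. There are an integer \(i\) and constants \(C_d\)
such that every \(L\) with \(\|L-L^*\|_i\le1/i\) is admissible and satisfies
\[
 \|u\|_d\le C_d\bigl(\|Lu\|_{d-n+1}+\|L\|_{d+1}\|Lu\|_i\bigr)
 \qquad(d\ge i)
\]
for all \(u\in C^\infty(K)\) that vanish on \(\Gamma\).
\end{proposition}

\begin{proof}
Fix \(d\ge n\) with \((n-1)q_1^d\le\frac12\), and let \(L\) be admissible
with \(\|L-L^*\|_2\le1\). Constants may depend on \(d\), but not on \(L\) or
\(u\). Put
\[
 E=\|Lu\|_{d-n+1}+\sum_{j=0}^{d-1}\|L\|_{d+1-j}\|u\|_j .
\]
Differentiating \(Lu\), first \(d-n\) times and then once more, gives
\begin{equation}\label{eq:differentiated}
 |D^du(V_1,\ldots,V_n,\cdot)|\le CE,\qquad
 |D^{d+1}u(V_1,\ldots,V_n,\cdot)|\le C(|D^du|+E).
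\end{equation}
For a symmetric \(d\)-linear form \(T\) at \(x\), define
\[
 R_s(T)=\frac{T(V_1,\ldots,\widehat{V_s},\ldots,V_n,w_s,\ldots,w_s)}
             {\prod_{r\ne s}\ell_s^x(V_r)} .
\]
Then \(R_s((\ell_r^x)^{\otimes d})=\delta_{rs}\). By
Lemma~\ref{lem:homogeneous}, the kernel of
\(T\mapsto T(V_1,\ldots,V_n,\cdot)\) is spanned by the
\((\ell_r^x)^{\otimes d}\). The vectors \(V_s(x)\) range over a compact set
of pairwise independent tuples, so
\[
 \Bigl|T-\sum_rR_r(T)(\ell_r^x)^{\otimes d}\Bigr|
 \le C\,|T(V_1,\ldots,V_n,\cdot)| .
\]
Write \(R_s=R_s(D^du)\). With \eqref{eq:differentiated}, we obtain the
pointwise bounds
\begin{equation}\label{eq:transport}
 \Bigl|D^du-\sum_rR_r(\ell_r^x)^{\otimes d}\Bigr|\le CE,\qquad
 |V_sR_s|\le C'\bigl(\max_r|R_r|+E\bigr).
\end{equation}
Since \((u\circ\gamma_s)^{(d)}=0\), we have
\(|D^du(\gamma_s',\ldots,\gamma_s')|\le CE\) on \(\Gamma_s\). By
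\eqref{eq:dominance} and the choice of \(d\),
\begin{equation}\label{eq:boundary}
 |R_s|\le\tfrac12\max_r|R_r|+CE\qquad\text{on }\Gamma_s .
\end{equation}

Let \(\mu=(C'+1)/c\), and choose \(s\) and \(x\in K\) to maximize
\(e^{-\mu\rho(x)}|R_s(x)|\). Then \(|R_s(x)|=\max_r|R_r(x)|\). If
\(x\in\Gamma_s\), inequality \eqref{eq:boundary} gives \(|R_s(x)|\le CE\).
Otherwise, the right derivative of \(e^{-\mu\rho}|R_s|\) along
\(X_s(\theta,x)\) at \(\theta=0\) is not positive. Hence
\[
 \mu c\,|R_s(x)|\le|V_sR_s(x)|\le C'\bigl(|R_s(x)|+E\bigr),
\]
and again \(|R_s(x)|\le CE\). So all the \(R_r\) are bounded by \(CE\) on
\(K\), and \eqref{eq:transport} yields \(\|u\|_d\le CE\).

Interpolation gives
\[
 \|L\|_{d+1-j}\|u\|_j\le C\bigl(\|L\|_2\|u\|_{d-1}+\|L\|_{d+1}\|u\|_0\bigr)
 \qquad(0\le j\le d-1),
\]
as well as \(\|u\|_{d-1}\le\delta\|u\|_d+C_\delta\|u\|_0\) for every
\(\delta>0\). Therefore
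\begin{equation}\label{eq:almost-tame}
 \|u\|_d\le C\bigl(\|Lu\|_{d-n+1}+\|L\|_{d+1}\|u\|_0\bigr).
\end{equation}

It remains to show that, for large \(i\), the condition
\(\|L-L^*\|_i\le1/i\) implies \(\|u\|_0\le i\|Lu\|_i\). If not, then for
arbitrarily large \(i\) there are \(L_i\), and \(u_i\) vanishing on
\(\Gamma\), such that
\[
 \|L_i-L^*\|_i\le1/i,\qquad\|u_i\|_0=1,\qquad\|L_iu_i\|_i<1/i .
\]
By \eqref{eq:almost-tame}, the \(u_i\) are bounded in every \(C^d(K)\). A
subsequence converges in \(C^\infty(K)\) to some \(u\ne0\) with \(L^*u=0\)
and \(u|_\Gamma=0\). This contradicts Proposition~\ref{prop:linear}.
\end{proof}

\subsection{The nonlinear problem}

We use the following result from Hamilton
\cite[Theorems~II.3.1.1 and~III.1.1.1]{Hamilton}.

\begin{theorem}[Nash--Moser]\label{thm:nash-moser}
Let \(\Phi\) be a smooth tame map from an open subset of a tame Fr\'echet
space to a tame Fr\'echet space. Suppose that every \(D\Phi(h)\) is
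bijective and that \((h,y)\mapsto D\Phi(h)^{-1}y\) is continuous and tame.
Then \(\Phi\) is a local homeomorphism.
\end{theorem}

\begin{proposition}\label{prop:nonlinear}
The problem \eqref{eq:nonlinear} has exactly one smooth solution.
\end{proposition}

\begin{proof}
The difference of two solutions vanishes on \(\Gamma\). It is annihilated by
the linearization of \(F\) averaged over the segment between them. This
operator has smooth coefficients and principal part \(P\) at the origin, so
Proposition~\ref{prop:linear} gives uniqueness.

For existence, Lemma~\ref{lem:formal}(ii) lets us assume that \(F(j^ng)\) is
flat. Take \(\eps\) so small that the linearization \(L^*\) of \(F\) at
\(g\) is defined and admissible on \(K\). The nonlinear differential
operator
\[
 \Phi(h)=F\bigl(j^n(g+Qh)\bigr)
\]
is a smooth tame map near \(0\) in \(C^\infty(K)\). Its derivative is
\(D\Phi(h)y=L_h(Qy)\), where the linearization \(L_h\) satisfies
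\(\|L_h\|_d\le C_d(1+\|h\|_{d+n})\).

Use the fixed fields \(V_s=v_s\) in \eqref{eq:J}. If \(u\) vanishes on
\(\Gamma\), then \(u=J_s\partial_{v_s}u\). So \(u/\phi_s\) is smooth, and
\(\|u/\phi_s\|_d\le C_d\|u\|_{d+1}\). By continuity the quotient still
vanishes on the other curves. Repeating the argument, we see that
multiplication by \(Q\) maps \(C^\infty(K)\) bijectively onto the functions
vanishing on \(\Gamma\), with \(\|u/Q\|_d\le C_d\|u\|_{d+n}\).

Propositions~\ref{prop:linear} and~\ref{prop:tame} now show that
\(D\Phi(h)\) is bijective for \(h\) near \(0\), and that its inverse
satisfies tame estimates. Continuity of the inverse follows from these
estimates and the identity \(A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}\). Thus
Theorem~\ref{thm:nash-moser} applies.

Let \(\chi\) be a compactly supported smooth function equal to \(1\) near
\(0\). Since \(\Phi(0)\) is flat, \(\chi(x/t)\Phi(0)\to0\) in
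\(C^\infty(K)\) as \(t\downarrow0\). For small \(t\) there are therefore
solutions \(h_t\to0\) of
\[
 \Phi(h_t)=\bigl(1-\chi(x/t)\bigr)\Phi(0).
\]
The function \(u=g+Qh_t\) solves the equation near the origin and equals
\(g\) on \(\Gamma\). The value \(\Phi(h)(0)\) depends only on the number
\(h(0)\). As a function of that number it has a simple zero at \(0\), since
\(PQ_0\ne0\). Hence \(h_t(0)=0\) for small \(t\), which is the jet condition
in \eqref{eq:nonlinear}.
\end{proof}

\section{Analytic solutions: convergence and divergence}\label{sec:analytic}

\subsection{One maximal matching}

The norms below are weighted by the distance to the boundary, in the manner
of Nagumo \cite{Nagumo}.

\begin{proposition}[Convergence]\label{prop:analytic}
Let the configuration be nonresonant with a dominant matching. If \(F\),
\(g\) and the curves are analytic, then \eqref{eq:nonlinear} has an analytic
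solution.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:gauge} with \(\KK=\CC\). For small \(\eps>0\), replace
\(\rho\), \(\phi_s\) and \(\Gamma_s\) by \(\eps^{-1}\rho(\eps z)\),
\(\eps^{-1}\phi_s(\eps z)\) and \(\eps^{-1}\Gamma_s\). Put
\[
 \Omega=\{\rho<1\}\subset\CC^2,\qquad \delta=1-\rho,\qquad
 X_s(\theta,z)=z-\theta\phi_s(z)v_s .
\]
Define \(\pi_s\) and \(J_s\) from \(X_s\) as before. They preserve
holomorphy, and \(\pi_s\) is constant in the direction \(v_s\). The
estimates \eqref{eq:radial}, \eqref{eq:flow}, \eqref{eq:contraction} and
\eqref{eq:DJ} hold on \(\Omega\), with the same proofs. Here and below, all
constants are independent of \(\eps\).

Fix \(N\ge1\) with \((n-1)q^N<1\). By Lemma~\ref{lem:formal}(ii), we may
assume that \(g\) is analytic and \(F(j^ng)=O(|x|^N)\).

\emph{Step 1: function spaces.}
For \(0\le k\le n\), let \(\cO_k\) be the Banach space of holomorphic
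functions \(y=O(|z|^{N+k})\) on \(\Omega\) for which
\[
 [y]_k=\sup_\Omega\delta^{1/2}|D^{k+1}y|<\infty .
\]
Since \(\delta(tz)\ge1-t^{1/2}\), radial integration gives
\(|D^jy|\le C[y]_k\) for \(j\le k\). Schwarz's lemma on a fixed ball about
the origin then gives \(|y|\le C\rho^N[y]_k\) on \(\Omega\). Since \(\rho\)
is Lipschitz, Cauchy's estimate on a ball of radius proportional to
\(\delta\) gives \(|D^{k+2}y|\le C\delta^{-3/2}[y]_k\). Also, by
\eqref{eq:flow},
\[
 |\phi_s|\int_0^1\delta(X_s)^{-3/2}\,d\theta
 \le|\phi_s|\int_0^1\bigl(\delta+c\,\theta|\phi_s|\bigr)^{-3/2}d\theta
 \le\frac2c\,\delta^{-1/2}.
\]
Using \eqref{eq:DJ} at order \(k+2\), we conclude that
\(J_s:\cO_k\to\cO_{k+1}\) is bounded for \(k<n\). Composition with \(\pi_s\)
is bounded on \(\cO_k\), because \(\delta\circ\pi_s\ge\delta\).

\emph{Step 2: the equation \(Py=f\).}
For \(f\in\cO_0\), put \(y_0=J_1\cdots J_nf\in\cO_n\), so that \(Py_0=f\).
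Define
\begin{equation}\label{eq:words}
 Sf=y_0+\sum_{k\ge1}(-1)^k\sum_{s_1,\ldots,s_k}
 y_0\circ\pi_{s_k}\circ\dots\circ\pi_{s_1}.
\end{equation}
The inner sum is over the \(n(n-1)^{k-1}\) words in which adjacent letters
differ. For \(k\ge3\), inequality \eqref{eq:contraction} gives
\[
 \sup_\Omega|y_0\circ\pi_{s_k}\circ\dots\circ\pi_{s_3}|
 \le Cq^{N(k-3)}[f]_0 .
\]
The map \(\pi_{s_2}\circ\pi_{s_1}\) sends \(\Omega\) into \(\{\rho\le q\}\).
By Cauchy's estimates, the corresponding term of \eqref{eq:words} has norm
at most \(Cq^{N(k-3)}[f]_0\) in \(\cO_n\). So the series converges
absolutely and defines a bounded operator \(S:\cO_0\to\cO_n\).

The term of a nonempty word is annihilated by \(\partial_{v_{s_1}}\), so
\(PSf=f\). On \(\Gamma_s\), each word with \(s_1=s\) cancels the word
obtained by deleting its first letter. This pairs all the terms, so
\(Sf=0\) on \(\Gamma\).

\emph{Step 3: the fixed point.}
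Seek a solution of the form \(u(\eps z)=g(\eps z)+\eps^ny(z)\). Write
\(P=\sum_{|\alpha|=n}P_\alpha\partial^\alpha\). The equation becomes
\(Py=G_\eps(z,(\partial^\alpha y)_{|\alpha|\le n})\), where
\[
 G_\eps(z,p)=\sum_{|\alpha|=n}P_\alpha p_\alpha
 -F\Bigl(\eps z,\bigl((\partial^\alpha g)(\eps z)
 +\eps^{n-|\alpha|}p_\alpha\bigr)_{|\alpha|\le n}\Bigr).
\]
This function is holomorphic in \((\eps,z,p)\) for small \(\eps,p\) and for
\(z\) in a fixed ball containing \(\overline\Omega\). Moreover \(G_0\) is
independent of \(z\), and
\[
 G_0(z,p)=O(|p|^2),\qquad G_\eps(z,0)=O(|\eps z|^N).
\]

On the ball \([f]_0\le r_0\), put \(p_f=(\partial^\alpha Sf)_{|\alpha|\le n}\)
and \(\mathcal Tf=G_\eps(\cdot,p_f)\). The components of \(p_f\) lie in
\(\cO_0\), with norms at most \(C[f]_0\). We have \(\mathcal T0\in\cO_0\)
with \([\mathcal T0]_0\le C\eps\), and
\[
 \mathcal Tf-\mathcal Tf'=M\cdot(p_f-p_{f'}),\qquad
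 M=\int_0^1\partial_pG_\eps\bigl(\cdot,tp_f+(1-t)p_{f'}\bigr)\,dt .
\]
The properties of \(G_0\) give \(|M|+\delta^{1/2}|DM|\le C(\eps+r_0)\).
Hence \(\mathcal T\) takes values in \(\cO_0\), and
\[
 [\mathcal Tf-\mathcal Tf']_0\le C(\eps+r_0)[f-f']_0 .
\]
Choose first \(r_0\) and then \(\eps\) small. Then \(\mathcal T\) is a
contraction of the ball into itself, and its fixed point \(f\) gives the
solution \(y=Sf\). The iterates of \(0\) are real at real points, so \(u\) is
real. The jet condition holds because \(y=O(|z|^{N+n})\).
\end{proof}

\subsection{Two maximal matchings}

\begin{proposition}[Divergence]\label{prop:divergence}
Let the configuration be nonresonant without a dominant matching. Then some
analytic problem \eqref{eq:goursat} with this configuration, with \(L=P\)
and \(f=0\), has no analytic solution.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:matching}, the permutations of maximal weight are the
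identity and an \(n\)-cycle \(\sigma\). Put
\(\Mat B_d=[\ell_s(w_r)^d]_{r,s}\). For \(d\equiv n\pmod2\),
Lemma~\ref{lem:scaling} gives \(\Mat B_d=\Mat B+O(q_0^d)\). Here \(\Mat B\)
has entries \(\pm1\) in the positions \((s,s)\) and \((\sigma(s),s)\), and
zeros elsewhere. The two nonzero terms of \(\det\Mat B\) cancel by
Lemma~\ref{lem:matching}. Hence, for such \(d\ge n\),
\begin{equation}\label{eq:small-det}
 0<|\det\Mat B_d|\le Cq_0^d .
\end{equation}
The bipartite graph of \(\Mat B\) is a cycle of length \(2n\). Deleting one
row and one column leaves a graph with exactly one perfect matching, so
every cofactor of \(\Mat B\) is \(\pm1\).

Take \(\gamma_1(t)=tw_1+t^3v_1\), and \(\gamma_r(t)=tw_r\) for \(r\ge2\).
For a large \(d_0\equiv n\pmod2\), put
\[
 g=G(\ell_1)\prod_{r\ge2}m_r,\qquad
 G(t)=\frac{t^{d_0}}{\prod_{r\ge2}m_r(\gamma_1(t))}.
\]
Then \(g\) is analytic, \(g(\gamma_1(t))=t^{d_0}\), and \(g\) vanishes on the
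other curves.

Suppose that \(u\) is an analytic solution. A lowest Taylor term of degree
less than \(d_0\) would vanish at every \(w_r\) and be annihilated by \(P\),
contrary to nonresonance. By Lemma~\ref{lem:homogeneous},
\[
 u=\sum_{d\ge d_0}\sum_sc_{d,s}\ell_s^d .
\]
Set \(c_{d,s}=0\) for \(d<d_0\), and from now on consider only
\(d\equiv n\pmod2\). Comparing coefficients of \(t^d\) on the curves gives
\(\Mat B_d\vct c_d=(\mu_d,0,\ldots,0)^{\mathsf T}\), where \(\mu_{d_0}=1\)
and
\[
 \mu_d=-\sum_{1\le j\le d/3}\binom{d-2j}{j}
 \sum_sc_{d-2j,s}\,\ell_s(w_1)^{d-3j}\ell_s(v_1)^j\qquad(d>d_0).
\]
Put \(t_d=|\mu_d/\det\Mat B_d|\) for \(d\ge d_0\), and \(t_d=0\) for
\(d<d_0\). By Cramer's rule, \(|c_{d,s}|=(1+O(q_0^d))t_d\) for every \(s\).

In the term \(j=1\), the index \(s=1\) contributes nothing, since
\(\ell_1(v_1)=0\). The index \(s=\sigma^{-1}(1)\) has \(|\ell_s(w_1)|=1\) and
\(\ell_s(v_1)\ne0\). All other indices have \(|\ell_s(w_1)|\le q_0\). For
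large \(d_0\), it follows that
\begin{equation}\label{eq:mu}
 |\mu_d|\ge c'd\,t_{d-2}-\sum_{2\le j\le d/3}(Cd)^jt_{d-2j}
 \qquad(d>d_0),
\end{equation}
with positive constants \(c'\) and \(C\) independent of \(d_0\).

We claim that \(t_d\ge q_0^{-d/2}t_{d-2}\). This is trivial for
\(d\le d_0\). If it holds below some \(d>d_0\), then
\[
 t_{d-2j}\le q_0^{(j-1)d/6}\,t_{d-2}\qquad(2\le j\le d/3).
\]
For large \(d_0\), the sum in \eqref{eq:mu} is therefore at most
\(t_{d-2}\), and \(|\mu_d|\ge t_{d-2}\). Now \eqref{eq:small-det} gives
\(t_d\ge C^{-1}q_0^{-d}t_{d-2}\ge q_0^{-d/2}t_{d-2}\), which proves the
claim.

Since \(t_{d_0}>0\), we obtain \(|c_{d,1}|^{1/d}\to\infty\) along this
parity class. But the Taylor series of
\((\partial_{v_2}\cdots\partial_{v_n}u)(tw_1)\) is a nonzero multiple of the
\((n-1)\)-st derivative of \(\sum_dc_{d,1}t^d\). It therefore diverges,
contrary to the analyticity of \(u\).
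\end{proof}

\section{Completion of the proofs and further consequences}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Proposition~\ref{prop:nonlinear} gives the unique smooth solution. For
analytic data it coincides with the solution of
Proposition~\ref{prop:analytic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Assume (a). Proposition~\ref{prop:linear} gives a unique smooth solution.
If the problem is analytic, add a constant multiple of \(Q\) to \(g\) so
that \(Lg(0)=f(0)\), and apply Proposition~\ref{prop:analytic} to the
equation \(Lu-f=0\). This proves (b), which contains (c). If (a) fails,
then (c) fails by Lemma~\ref{lem:formal}(iii) or by
Proposition~\ref{prop:divergence}.

The two families in the statement satisfy (a) by
Proposition~\ref{prop:families}. A dominant matching persists under small
perturbations of the configuration. So does nonresonance in its presence,
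by the diagonal dominance argument following \eqref{eq:dominance}. Thus (a)
is an open condition.

For \(d\ge n\), the polynomial \(\det\Mat A_d\) in \((\vct v,\vct w)\) is
not identically zero. Indeed, if each \(w_s\) is \(v_s\) rotated by
\(\pi/2\), then \(\Mat A_d\) is the Gram matrix of the independent tensors
\(v_s^{\otimes d}\). For \(\sigma\ne\tau\), the polynomial
\(W(\sigma)^2-W(\tau)^2\) is nonzero by unique factorization. Hence (a)
fails only on a countable union of null sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here \(\vct w=\vct v\), and the characteristics are analytic when \(L\) is.
For even \(n\), apply Theorem~\ref{thm:criterion}. For odd \(n\), the matrix
\(\Mat A_n\) is skew-symmetric of odd order and hence singular, as Colombo
observed. Thus \(PQ_0=0\), and Lemma~\ref{lem:formal}(iii) applies with
\(f=1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
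(i) The first assertion is part of Proposition~\ref{prop:linear}. Let \(u\)
be a \(C^n\) germ with \(Lu=0\) and \(u|_\Gamma=0\). By
Lemma~\ref{lem:formal}(i), \(j^nu(0)=0\). So the associated continuous
vector \(R\) satisfies \(R=(\cB+\cC)R\) on \(K_\eps\) for small \(\eps\). In
the unweighted supremum norm, \(\|\cC\|=O(\eps)\), while
\[
 \limsup_{\eps\to0}\|\cB\|\le\max_s\sum_{r\ne s}|\ell_r(w_s)|^{n-1}.
\]
It suffices to show that the right side is less than \(1\).

For \(n=2\) it is zero. For \(n=4\), number the directions cyclically, so
that the dominant matching has \(w_s\) parallel to \(v_{s+2}\), with indices
modulo \(4\). Take \(v_1\) and \(v_3\) as coordinate axes. The other two
slopes have opposite signs, so rescaling one axis makes \(v_2\perp v_4\).
Choose the \(w_s\) to be unit vectors. Then \(\ell_r(w_s)=w_r\cdot w_s\), and
the conclusion of Lemma~\ref{lem:scaling} holds. Each of the four sums
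equals \(\cos^3\theta+\sin^3\theta<1\), where \(\theta\in(0,\pi/2)\) is the
angle between the first two lines.

(ii) Write \(n=2\nu\) with \(\nu\ge3\), and let
\((e_1,\ldots,e_\nu)=(0,1,\ldots,\nu-2,\nu)\). The generalized Vandermonde
formula gives
\[
 \Delta(\zeta):=\det\bigl[\exp(\zeta e_ie_j)\bigr]_{i,j=1}^\nu
 =\bigl(1+y+\dots+y^{\nu-2}+y^\nu\bigr)\prod_{i<j}(y^{e_j}-y^{e_i}),
 \qquad y=\exp\zeta .
\]
The first factor is a real monic polynomial with constant term \(1\). It is
not palindromic, since it contains \(y\) but not \(y^{\nu-1}\). So its roots
do not all lie on the unit circle, and one of them has modulus greater than
\(1\). That root is not a positive number. Hence \(\Delta\), which is not
identically zero, has a nonreal zero \(\zeta_0\) with
\(\operatorname{Re}\zeta_0>0\).

For small \(\eps>0\), take the pairwise independent vectors
\[
 v_i=(1,\eps e_i),\qquad v_{\nu+i}=(-\eps e_i,1)\qquad(1\le i\le\nu).
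\]
Within each group, \(|\omega|\) takes the values \(\eps|e_i-e_j|\). Between
the groups it takes the values \(1+\eps^2e_ie_j\). Therefore
\[
 \det\bigl[\,|\omega(v_s,v_r)|^{\zeta/\eps^2}\bigr]_{r,s=1}^n
 \longrightarrow(-1)^\nu\Delta(\zeta)^2\qquad(\eps\to0),
\]
locally uniformly in \(\operatorname{Re}\zeta>0\). By Hurwitz's theorem, for
small \(\eps\) there is a nonreal \(z\) with \(\operatorname{Re}z>k\) such
that \([\,|\omega(v_s,v_r)|^z]\) has a kernel vector \(\vct c\ne0\) in
\(\CC^n\). The function
\[
 u(x)=\sum_sc_s\,|\omega(v_s,x)|^z
\]
is of class \(C^k\), satisfies \(Pu=0\), and vanishes on every line
\(\RR v_r\). If \(c_s\ne0\), then \(u\) fails to be smooth at every nonzero
point of \(\RR v_s\). So its real or imaginary part is a nonzero germ at the
origin. After a rotation that makes no \(v_s\) vertical, the equation has
the form \eqref{eq:colombo}.
\end{proof}

For Colombo's equation, with arbitrary lower-order terms, the smooth
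solution is global.

\begin{corollary}[Global solutions]\label{cor:global}
Let \(L\) have smooth coefficients on \(\RR^2\) and constant principal part
\(P\), and let \(\Gamma_r=\RR w_r\). If the configuration is nonresonant and
has a dominant matching, then \eqref{eq:goursat} has exactly one solution in
\(C^\infty(\RR^2)\) for all \(f,g\in C^\infty(\RR^2)\).
\end{corollary}

\begin{proof}
Lemma~\ref{lem:gauge} holds on the whole plane, and \(V_s=v_s\) and
\(\gamma_s'=w_s\) everywhere. The proof of Proposition~\ref{prop:linear}
therefore applies on \(K_\eps\) for every \(\eps>0\). These polygons exhaust
the plane, and the solutions on them agree by uniqueness.
\end{proof}

\begin{remark}[Scope of the criterion]
For a nonresonant configuration with two maximal matchings, the obstruction
in Proposition~\ref{prop:divergence} concerns analytic solutions. We make
no assertion about smooth solvability in that case. It does not occur when
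the data curves are the characteristics.
\end{remark}

\end{document}
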